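# The Cost of Generating Random Variates with a Hazard Rate That Decreases on the Average

Claude

*Autonomous unpublished manuscript*

We study the expected number of evaluations of a continuous hazard rate $h$, scaled so that $h(0)=1$, needed to generate a variate $X$ exactly. When $E(X)\le\mu$, ordinary thinning uses at most $\mu$ evaluations, and Devroye's dynamic thinning uses $O(\log\mu/\log\log\mu)$ if $h$ is decreasing. We determine how much of this gain survives in the next two classes of reliability theory. For hazard rates that decrease on the average, the optimal worst-case cost is
$$\frac{\mu}{\log\log\mu+\log\log\log\mu+1+o(1)}\qquad(\mu\to\infty).$$
The lower bound holds for every generator that is exact on this class, and a new algorithm attains it. If $h$ also has Lipschitz constant 1, the optimal cost has order $(\mu/\log\log\mu)^{2/3}$. For distributions that are new worse than used, it lies between $\mu-1$ and $\mu$.

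## 1. INTRODUCTION

A random variable $X$ is to be generated from a subprogram that evaluates its hazard rate $h$ on $[0,\infty)$. We write
$$H(x)=\int_0^x h(t)\,dt,\qquad S(x)=P(X>x)=e^{-H(x)},\qquad a(x)=\frac{H(x)}{x}.$$
Unless stated otherwise, $h$ is continuous, $H(\infty)=\infty$ and $h(0)=1$. Any finite positive value of $h(0)$ is reduced to 1 by passing to $h(0)X$.

The distribution is *DHR* (decreasing hazard rate) if $h$ is nonincreasing. It is *DHRA* (decreasing hazard rate on the average) if $a$ is nonincreasing, and *NWU* (new worse than used) if $H$ is subadditive. Each class is contained in the next (Barlow and Proschan [1]), and $h\le1$ in all three. Since $xa'(x)=h(x)-a(x)$, the DHRA property is equivalent to
$$0\le h(x)\le a(x)\le 1,\qquad x>0.\tag{1}$$

The thinning method of Lewis and Shedler [10], with dominating rate 1, applies to all three classes. Devroye [4] showed that it takes $E(X)$ evaluations on average. He also showed that for DHR distributions with $E(X)\le\mu$, *dynamic thinning*, which lowers the dominating rate to the last observed value of $h$, takes $O(\log\mu/\log\log\mu)$. Generators based on hazard rates are surveyed in [5] and [7]. We know of no earlier improvement on $E(X)$ for the DHRA class, and of no lower bound for it.

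It is natural to expect a logarithmic bound under (1) too, because $h(x)\le H(x)/x$ and $H(X)$ is exponentially distributed. This is correct for approximate generation (see Section 4.1), but we show that it fails for exact generation. The worst-case expected costs over $E(X)\le\mu$ are as follows.

| Class on which the generator is exact | Optimal cost | Source |
|---|---|---|
| DHR | $O(\log\mu/\log\log\mu)$ | [4] |
| DHRA, Lipschitz constant 1 | $\Theta((\mu/\log\log\mu)^{2/3})$ | Theorem 4 |
| DHRA | $\mu/(\log\log\mu+\log\log\log\mu+1+o(1))$ | Theorem 3 |
| NWU | between $\mu-1$ and $\mu$ | Theorem 5 |

The costly inputs in our lower bounds are themselves DHR. Thus a generator that is correct on one of the wider classes cannot match dynamic thinning even on the DHR distributions.

Lower bounds of a different kind, for building rejection envelopes of shape-constrained discrete distributions, are due to Chewi, Gerber, Lu, Le Gouic and Rigollet [3]. Our lower bounds start from an observation that underlies the necessary condition of Keane and O'Brien [9] for Bernoulli factories: a short run on one input can also occur, with a probability that is not too small, on another.

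Throughout, $C$ is a universal constant whose value may change, $I$ is the indicator function, $\log_+=\max(\log,0)$, and
$$\Phi(x)=\frac{x}{\log\log(x+16)},\qquad \sigma(x)=\log\log x+\log\log\log x+1 .$$
The function $\sigma$ is used only for large $x$.

### 1.1. Exact Generators

A *generator* has a random seed, such as a sequence of independent uniform variates. At each step it either evaluates $h$ at a point of its choice or halts with an output $X$. Its decisions are measurable functions of the seed and the earlier answers. We let $N$ be the number of evaluations, and do not charge for other computation. A generator is *exact* on a class if, for each $h$ in the class, it halts almost surely and its output has hazard rate $h$.

### 1.2. Thinning on an Interval

Let $0\le g\le c$ on an interval of length $\ell$. The procedure $\mathrm{Thin}(g,c)$ scans a Poisson process of rate $c$ on the interval and accepts a point $t$ with probability $g(t)/c$. It returns the first accepted point, or $\infty$ if there is none.

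The output is distributed as the first point of a Poisson process of rate $g$ on the interval [10], and the expected number of evaluations is at most $c\ell$. In particular, the event that the output is $\infty$ provides a coin with success probability $\exp(-\int g)$. This device is familiar from Beskos, Papaspiliopoulos and Roberts [2].

### 1.3. The Quotient of Two Coins

We use the following case of Huber's theorem [8, Theorem 1]. Suppose that a coin has unknown success probability $s$, and that $2s\le1-\epsilon$ for a known $\epsilon\in(0,1)$. Then a coin with success probability $2s$ can be simulated with at most $19/\epsilon$ flips on average.

The next fact combines this theorem with the two-coin method of Gonçalves, Łatuszyński and Roberts [6] and a series argument of Nacu and Peres [11].

**FACT:** Two coins have unknown success probabilities $\alpha\ge0$ and $\beta>0$, with $\alpha/\beta\le1-\tau$ for a known $\tau\in(0,1)$. Then a coin with success probability $\alpha/\beta$ can be simulated with at most $152/(\tau\beta)$ flips on average.

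**PROOF:** Repeatedly pick one of the coins at random and flip it, until a success occurs. This takes at most $2/\beta$ flips on average, and the success belongs to the first coin with probability $s=\alpha/(\alpha+\beta)$. Since $1-2s\ge\tau/2$, a $2s$-coin costs at most $38/\tau$ such experiments on average.

Draw $J$ with $P(J=j)=2^{-j}$, $j\ge1$, and flip $J$ independent $2s$-coins. They all succeed with probability $\sum_{j\ge1}s^j=\alpha/\beta$. Since $E(J)=2$, Wald's identity gives the bound. ∎

## 2. A LOWER BOUND FOR DHRA DISTRIBUTIONS

**THEOREM 1:** Let a generator be exact on the DHRA class, and run it on any DHRA hazard rate $h$. For $0<y<x$ and $0<p<1$,
$$E\big(p^N I_{X>x}\big)\le \exp\big(-x\,a(y)\,(y/x)^p\big).\tag{2}$$
Consequently, for every $\epsilon\in(0,1)$ and all sufficiently large $x$,
$$P\Big(X>x,\ N\le\frac{(1-\epsilon)x}{\log\log x}\Big)\le e^{-\epsilon x/2},\tag{3}$$
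and $E(N)=\infty$ whenever $E(\Phi(X))=\infty$.

The proof needs a way of raising $h$ on a prescribed set without leaving the class.

**LEMMA 1:** Let $h$ be DHRA, and let $\psi:[0,\infty)\to[0,1]$ be continuous and zero outside $(y,x)$. Put $H_\psi=H$ on $[0,y]$, and continue $H_\psi$ by the linear differential equation
$$h_\psi:=H_\psi'=(1-\psi)h+\psi a_\psi,\qquad a_\psi(t)=H_\psi(t)/t .$$
Then $h_\psi$ is DHRA, $h\le h_\psi\le a_\psi$, and $h_\psi=h$ wherever $\psi=0$. Moreover,
$$H_\psi(x)\ge x\,a(y)\exp\Big(-\int_y^x\frac{1-\psi(t)}{t}\,dt\Big).\tag{4}$$

**PROOF OF LEMMA 1:** The difference $\Delta=H_\psi-H$ satisfies $\Delta(y)=0$ and $\Delta'=\psi(a-h)+\psi\Delta/t$. As $a\ge h$, we have $\Delta\ge0$. Hence $a_\psi\ge a\ge h$, and $h_\psi$ lies between $h$ and $a_\psi$. Finally,
$$ta_\psi'(t)=h_\psi-a_\psi=-(1-\psi)(a_\psi-h)$$
lies between $-(1-\psi)a_\psi$ and $0$. So $a_\psi$ is nonincreasing, and integrating $a_\psi'/a_\psi$ over $[y,x]$ gives (4). ∎

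**PROOF OF THEOREM 1:** Choose an integer $m\ge1$ and a width $w>0$. Set $\delta=m^{-1}\log(x/y)$ and $t_i=ye^{i\delta}$. Mark each of the $m$ cells $(t_i,t_{i+1})$, $0\le i<m$, with probability $p$, independently of each other and of the seed. On an unmarked cell put
$$\psi(t)=\min\Big(1,\frac{t-t_i}{w},\frac{t_{i+1}-t}{w}\Big),$$
and put $\psi=0$ everywhere else. If $K$ cells are marked, then
$$\int_y^x\frac{1-\psi(t)}{t}\,dt\le K\delta+2w\sum_{i=0}^{m-1}\frac1{t_i}.\tag{5}$$

Run the generator on $h$ and on $h_\psi$ with the same seed, and call the outputs $X$ and $X_\psi$. Let $Q$ be the event that every cell in which the first run makes an evaluation is marked. The first run does not depend on the marks, so $Q$ has conditional probability at least $p^N$ given the seed.

On $Q$, the two runs ask the same questions and get the same answers, by induction on the steps. Thus $X_\psi=X$ on $Q$. By exactness for each of the finitely many possible $h_\psi$,
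$$E\big(p^NI_{X>x}\big)\le P(X_\psi>x)=E\big(e^{-H_\psi(x)}\big).$$
Take $w=m^{-2}$ and let $m\to\infty$. The right side of (5) tends to $p\log(x/y)$ in probability. Now (4) and bounded convergence give (2).

It follows from (2) that, for all real $n\ge0$,
$$P(X>x,\,N\le n)\le\exp\big(n\log(1/p)-x\,a(y)(y/x)^p\big).\tag{6}$$
Fix $y$ with $a(y)>1-\epsilon/4$, and take $p=1/(\log x\,\log\log x)$. As $x\to\infty$, we have $(y/x)^p\to1$ and $\log(1/p)\sim\log\log x$. This proves (3).

Finally, let $\varphi(x)=x/(2\log\log x)$. For $x_1$ large enough, (3) with $\epsilon=1/2$ gives
$$E(N)\ge\int_{x_1}^\infty P(N>\varphi(x))\varphi'(x)\,dx\ge\int_{x_1}^\infty\big(S(x)-e^{-x/4}\big)\varphi'(x)\,dx .$$
The last integral is infinite when $E(\Phi(X))=\infty$. ∎

**EXAMPLE:** *The Pareto distribution.* Let $h(x)=c/(c+x)$ with $c>0$, so that $S(x)=(1+x/c)^{-c}$. Dynamic thinning has $E(N)\le1+1/c$ [4, Section 4.1]. For $c\le1$, however, $E(\Phi(X))=\infty$. Thus the hazard rate $1/(1+x)$ costs dynamic thinning at most two evaluations on average, while every generator that is exact on the DHRA class has infinite expected cost on it.

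**REMARK:** Suppose that $h$ has been evaluated at finitely many points. In Lemma 1, take $y$ small, $x$ large, and $\psi=1$ on $(y,x)$ except very near those points and the endpoints. This gives a DHRA hazard rate that agrees with the observations and is as close to 1 as we please at any prescribed new point. So the observations never justify a dominating rate below 1 at a new point. An improvement on ordinary thinning has to work without one.

## 3. DHRA DISTRIBUTIONS AND THINNING WITH PROBES

In Lemma 1, $a_\psi(x)$ stays large because the cells where $h$ is left small make up a small fraction of the past, measured on a logarithmic scale. This suggests evaluating $h$ at a random point of the *past*. If the value is small, we move ahead by about $\log\log x$ as though $h$ were small there too. This decision is sometimes wrong, and we compensate for it exactly in the runs where the value is not small.

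**THEOREM 2:** There is a generator that is exact on the DHRA class and satisfies $E(N)\le E(B(X))$. Here $B$ is a function, not depending on $h$, with
$$B(x)\le C(1+\Phi(x))\quad\text{for all }x\ge0,\qquad B(x)\le\frac{x}{\sigma(x)-o(1)}\quad\text{as }x\to\infty .$$

By Theorem 1, this generator has finite expected cost if and only if $E(\Phi(X))<\infty$. No generator exact on the class has finite expected cost on any other member of it.

We first treat one block $(x,x+\ell]$. For later use, Lemmas 2 and 3 assume only that $h$ is a Borel function satisfying (1). Then $a$ is locally absolutely continuous on $(0,\infty)$ and $ta'=h-a$ almost everywhere, so $a$ is still nonincreasing.

Let $x\ge x_0$, a sufficiently large universal constant, and put
$$L=\log x,\qquad M=\log L,\qquad \tau=M^{-1/2},\qquad \ell(x)=\sigma(x)-3\tau .$$
The function $\ell(x)$ is increasing, and $1\le M\le\ell(x)\le2M$. The block may have any length $\ell\le\ell(x)$. Split $h$ into
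$$h_1=\min(h,1/L),\qquad h_2=h-h_1 .$$

A *probe* evaluates $h(x^U)$ for a fresh uniform $[0,1]$ variate $U$. It is *low* if the value is at most $1/L^2$. Define
$$p=P(\text{a probe is low}),\qquad D=\int_x^{x+\ell}h_2(t)\,dt,\qquad \beta=(1-p)e^{-D}.$$
These numbers are unknown to the generator. However, a probe supplies a $p$-coin, and a probe together with a call of $\mathrm{Thin}(h_2,1)$ on the block supplies a $\beta$-coin. Either coin costs at most $1+\ell$ evaluations on average.

The procedure for the block is as follows. All calls use fresh randomness.

```
(Small part)  X1 ← Thin(h1, 1/L).
(Large part)  X2 ← ∞.  Make a probe.
              If the probe is not low:
                  X2 ← Thin(h2, 1).
                  If X2 = ∞:
                      Z ← Thin(h2, 1).
                      If Z < ∞:
                          Flip a (p/β)-coin as in Section 1.3.
                          On success, X2 ← Z.
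(Exit)        Return min(X1, X2).
```

Almost surely, the quotient coin is requested only when $D>0$. The next lemma shows that it can be simulated in that case.

**LEMMA 2:** We have $1-p\le(2M+\log_+H(x))/L$. If $D>0$, then $\beta>0$ and $p/\beta\le1-\tau$.

**PROOF OF LEMMA 2:** If $1\le t\le x$ and $h(t)>1/L^2$, then (1) gives $t<L^2H(x)$. This proves the first statement.

Suppose that $D>0$. Then $h(t)>1/L$ for some $t>x$, and so $a>1/L$ on $[1,x]$. At the low points of $[1,x]$ we therefore have $h/a\le1/L$. These points have measure $pL$ under $dt/t$. With $z=p(L-1)$, we obtain
$$-M<\log a(x)=\log a(1)-\int_1^x\Big(1-\frac{h(t)}{a(t)}\Big)\frac{dt}{t}\le-z .$$
Hence $z<M$ and $D\le\ell(x)a(x)\le\ell(x)e^{-z}$.

Put $v=z/(1+z)$. Since $e^{-z}\le1-v$ and $\ell(x)\ge M$, we have $D\le\ell(x)-Mv$. Also $e^{\ell(x)}=LMe^{1-3\tau}$. Thus
$$pe^D\le\frac{LMe^{1-3\tau}}{L-1}\,ze^{-Mv}.$$
If $z\le\tau$, then
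$$ze^{-Mv}=(1+z)ve^{-Mv}\le\frac{1+\tau}{eM}.$$
If $\tau<z<M$, then $v\ge\tau/2$, and $ze^{-Mv}\le Me^{-\sqrt M/2}\le1/(eM)$ for $x_0$ large enough. In both cases, $pe^D\le e^{-2\tau}L/(L-1)$.

Since $z<M$, we also have $1-p>(L-1-M)/(L-1)>0$. Therefore
$$\frac p\beta=\frac{pe^D}{1-p}\le e^{-2\tau}\frac{L}{L-1-M}\le1-\tau$$
for $x_0$ large enough, because $\tau\to0$ and $M/L=o(\tau)$. ∎

**LEMMA 3:** The output of the procedure is distributed as the first point of a Poisson process of rate $h$ on the block ($\infty$ if there is none). Its expected number of evaluations is at most
$$1+\frac{CM\,(M+\log_+H(x))}{L}+CM^{3/2}q,\qquad q=1-\frac{S(x+\ell)}{S(x)}.\tag{7}$$

**PROOF OF LEMMA 3:** The output of $\mathrm{Thin}(h_2,1)$ has density $f_2(t)=h_2(t)\exp(-\int_x^th_2)$ on the block, and its remaining mass is at $\infty$. If $D=0$, then $X_2=\infty$ almost surely, as required. If $D>0$, the density of $X_2$ on the block is
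$$(1-p)f_2+(1-p)e^{-D}\,f_2\,\frac p\beta=(1-p)f_2+pf_2=f_2 .$$
So $X_1$ and $X_2$ are distributed as the first points of independent Poisson processes with rates $h_1$ and $h_2$. Their minimum is the first point for the rate $h_1+h_2=h$.

The small part, the first probe and the two calls of $\mathrm{Thin}(h_2,1)$ cost at most $\ell/L+1+2\ell(1-p)$ on average. The quotient coin is requested with probability $\beta(1-e^{-D})$. When $D>0$, the Fact, Lemma 2 and Wald's identity bound its contribution by
$$\beta(1-e^{-D})\,\frac{152(1+\ell)}{\tau\beta}\le CM^{3/2}q .$$
The bound on $1-p$ in Lemma 2 completes the proof. ∎

**PROOF OF THEOREM 2:** Apply $\mathrm{Thin}(h,1)$ on $(0,x_0]$. If it finds no point, apply the block procedure to $(x_k,x_{k+1}]$ for $k=0,1,\dots$, where $x_{k+1}=x_k+\ell(x_k)$, until a finite value is returned. By Lemma 3, block $k$ is reached with probability $S(x_k)$, and the output has hazard rate $h$.

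Write $L_k,M_k$ for the values of $L,M$ at $x_k$. We multiply (7) by $S(x_k)$ and sum over $k$.

Consider first the middle terms. If $H(x_k)>3L_k$, then $S(x_k)\le x_k^{-3}$, while $\log_+H(x_k)\le L_k$ always holds. Since $x_k\ge x_0+k$, these indices contribute at most a constant. For the other indices, $\log_+H(x_k)\le2M_k$. In the last terms of (7), $S(x_k)q=P(x_k<X\le x_{k+1})$. Therefore $E(N)\le E(B(X))$, with
$$B(x)=C+C\big(\log\log(x+16)\big)^{3/2}+\sum_{k:\,x_k<x}\Big(1+\frac{CM_k^2}{L_k}\Big).$$

Let $x\to\infty$. The indices with $x_k\le x/L$ contribute $O(x/L)$. The other points $x_k$ are at least $\ell(x/L)=\sigma(x)-o(1)$ apart, and each contributes $1+O(M^2/L)$. Since $M^3/L\to0$, we obtain $B(x)\le x/(\sigma(x)-o(1))$. As $B$ is bounded on bounded sets, we also have $B\le C(1+\Phi)$. ∎

**REMARK:** The constant $x_0$ is enormous. The algorithm serves to show that the lower bound is attained, and we do not propose it for practical use.

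## 4. THE OPTIMAL VALUE OF $E(N)$ FOR A GIVEN MEAN

For a class $\mathcal C$ and $\mu>1$, define
$$T(\mathcal C,\mu)=\inf\ \sup\{E(N):h\in\mathcal C,\ E(X)\le\mu\},$$
where the infimum is over all generators that are exact on $\mathcal C$.

The generators in our upper bounds do not use $\mu$. Our lower bounds compare $h$ only with larger hazard rates, which have smaller means. Theorems 3–5 therefore remain true if the generator is told $\mu$ and has to be exact only when $E(X)\le\mu$.

### 4.1. DHRA Distributions

**THEOREM 3:** As $\mu\to\infty$,
$$T(\mathrm{DHRA},\mu)=\frac{\mu}{\log\log\mu+\log\log\log\mu+1+o(1)} .$$

**PROOF:** Put $L=\log\mu$ and $\sigma=\sigma(\mu)$, and note that $\sigma(\mu/L)=\sigma-o(1)$. If $E(X)\le\mu$, Theorem 2 gives
$$E(N)\le C(1+\mu/L)+\mu\sup_{x>\mu/L}\frac{B(x)}x\le\frac{\mu}{\sigma-o(1)} .$$

For the lower bound, put $y=1/L$. Let $h$ be 1 on $[0,y]$, linear on $[y,2y]$, and $1/\mu$ on $[2y,\infty)$. This hazard rate is DHR, with
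$$E(X)\le\mu,\qquad a(y)=1,\qquad S(x)\ge e^{-2y-x/\mu}.$$
Fix $\epsilon>0$, and set $s=\sigma+\epsilon$ and $p=1/(L\log L)$. Then $\log(1/p)=\sigma-1$. Uniformly for $y<x\le\mu L$,
$$(y/x)^p\ge1-p\log(\mu L^2)=1-\frac{1+o(1)}{\sigma},\qquad \frac{\log(1/p)}{s}=1-\frac{1+\epsilon+o(1)}{\sigma}.$$
So for large $\mu$ and all such $x$, (6) gives
$$P(X>x,\ N\le x/s)\le e^{-\epsilon x/(2\sigma)}.$$
Hence
$$sE(N)=\int_0^\infty P(N>x/s)\,dx\ge\int_y^{\mu L}\Big(e^{-2y-x/\mu}-e^{-\epsilon x/(2\sigma)}\Big)dx=\mu\big(1-O(1/L)\big).$$
These estimates do not depend on the generator. As $\sigma/L\to0$, we obtain $T(\mathrm{DHRA},\mu)\ge\mu/(\sigma+2\epsilon)$ for all large $\mu$. ∎

**REMARK:** *The cost comes from exactness.* Let $h$ be DHRA, and suppose that a bound $\mu\ge E(X)$ is known. For $\kappa\ge1$, put $g(x)=\min(1,\kappa/x)$. Apply thinning to $\min(h,g)$ with dominating rate $g$, and stop at $\mu e^\kappa$ if no point has been accepted.

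By (1), $h\le g$ wherever $H\le\kappa$. By Markov's inequality, $H(\mu e^\kappa)\ge\kappa$. So the output has the correct density on $\{H<\kappa\}$, and the total variation error is at most $e^{-\kappa}$. The expected cost is at most
$$\int_0^{\mu e^\kappa}g(x)\,dx\le\kappa(1+\kappa+\log\mu).$$
For any fixed $k$, an error of $\mu^{-k}$ can thus be had with $O(\log^2\mu)$ evaluations. Error zero requires about $\mu/\log\log\mu$ in the worst case.

### 4.2. Lipschitz Hazard Rates

The hazard rates $h_\psi$ in Theorem 1 oscillate rapidly, so one may ask whether a known bound on the slope restores a logarithmic cost. Let $\mathcal L$ be the class of DHRA hazard rates with $|h(s)-h(t)|\le|s-t|$ for all $s,t$. We show that even the $O(\sqrt\mu)$ bound of [4, Theorem 4] cannot be achieved on $\mathcal L$.

**THEOREM 4:** As $\mu\to\infty$,
$$T(\mathcal L,\mu)=\Theta\big((\mu/\log\log\mu)^{2/3}\big).$$

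**PROOF OF THE LOWER BOUND:** Let $\mu$ be large and $h(t)=\max(1-t,1/\mu)$. Put
$$x=\mu,\qquad M=\log\log\mu,\qquad y=(\mu/M)^{1/3}\ge2 .$$
Then $h\in\mathcal L$, $E(X)\le\mu$, $1/2\le H(y)\le1$ and $S(x)\ge e^{-3/2}$. Use the random function $\psi$ from the proof of Theorem 1, with
$$m=\lceil y^2\log(x/y)\rceil,\qquad w=2/y,\qquad p=1/\log\mu=e^{-M}.$$
Note that $1/(2y^2)\le\delta\le1/y^2$.

We first check that $h_\psi\in\mathcal L$. On $[0,y]$ it equals $h$. On $[y,\infty)$, $h$ is constant and $h_\psi=h+\psi(a_\psi-h)$. There, Lemma 1 and its proof give $0\le a_\psi-h\le1/y$ and $|a_\psi'|\le1/y^2$. Since $\psi$ has Lipschitz constant $y/2$, the Lipschitz constant of $h_\psi$ on $[y,\infty)$ is at most $1/2+1/y^2<1$.

Next, the last term of (5) is at most
$$\frac{4}{y^2(1-e^{-\delta})}\le\frac4{y^2}\Big(1+\frac1\delta\Big)\le9 .$$
Put $n=e^{-12}y^2/4$, and let $G$ be the event $K\le2pm+n$. On $G$ we have $K\delta\le3$. By (4) and (5), on $G$,
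$$H_\psi(x)\ge e^{-12}\frac{x}{2y}=2nM .$$

Fix a seed for which the run on $h$ has $X>x$ and $N\le n$. All cells visited by this run are marked with probability at least $e^{-nM}$. Independently of this, at most $2pm$ of the other cells are marked with probability at least $1/2$, by Markov's inequality. When both happen, $G$ occurs and $X_\psi=X>x$. Since $G$ depends only on the marks,
$$\tfrac12e^{-nM}P(X>x,\,N\le n)\le P(G,\ X_\psi>x)\le e^{-2nM}.$$
Therefore $E(N)\ge nP(N>n)\ge n(e^{-3/2}-2e^{-nM})$, which has order $y^2$. ∎

**PROOF OF THE UPPER BOUND:** Use ordinary thinning up to $2^{j_0}$, where $j_0$ is a large constant. Then treat the stages $(x,2x]$, $x=2^j$, $j\ge j_0$, in turn, until a point is found.

In the stage $(x,2x]$, put $y=\Phi(x)^{1/3}$, so that $1\le y<x$. A Riemann sum with $\lceil y^2\rceil$ equal cells approximates $H(y)$ within $1/2$. Adding $1/2$ to it gives a number $R$ with $H(y)\le R\le H(y)+1$. Since $h(t)\ge1-t$, we have $R\ge1/2$. Put $b=R/y$, so that $1/(2y)\le b\le2$, and define
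$$\tilde h(t)=\begin{cases}1,& t\le R,\\ h(t/b)/b,& t>R.\end{cases}$$
For $t>R$, its integral is $\tilde H(t)=R+H(t/b)-H(y)$, which lies between $H(t/b)$ and $H(t/b)+1$. For such $t$,
$$\tilde h(t)\le a(y)/b\le1,\qquad t\tilde h(t)\le H(t/b)\le\tilde H(t).$$
Thus $\tilde h$ satisfies (1).

Cover $(bx,2bx]$ by consecutive blocks as in Section 3, shortening the last one. Apply the block procedure to $\tilde h$ on these blocks in turn, and divide the first finite output by $b$. By Lemma 3, this produces the first point for the rate $h$ on $(x,2x]$. So the generator is exact.

All these blocks lie in $[x^{2/3}/2,\,4x]$. They therefore start beyond $x_0$, and all but the last have length of order $\log\log x$. Their number is at most
$$1+Cb\,\Phi(x)\le C(1+H(y))y^2 .$$
For a block starting at $u$, the first two terms of (7) are at most $C(1+H(u/b))$. If the block is reached, both $H(u/b)$ and $H(y)$ are at most $H(X)$. The last terms of (7), weighted by the probabilities of reaching the blocks, sum to at most $C(\log\log x)^{3/2}S(x)$. Including the Riemann sum, the expected cost of the stage is thus at most
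$$C\,\Phi(x)^{2/3}\,E\big((1+H(X))^2I_{X>x}\big).$$

The numbers $\Phi(2^j)^{2/3}$ grow geometrically, and $H(X)$ is exponential. Summing over the stages and applying Hölder's inequality with exponents $3$ and $3/2$, we find
$$E(N)\le C+C\,E\big((1+H(X))^2\Phi(X)^{2/3}\big)\le C+C\big(E(\Phi(X))\big)^{2/3}.$$
Finally, splitting at $X=\sqrt\mu$ gives
$$E(\Phi(X))\le\sqrt\mu+\frac{\mu}{\log\log(\sqrt\mu+16)}=O(\mu/\log\log\mu).\qquad∎$$

### 4.3. NWU Distributions

In the NWU class the gain of $\log\log\mu$ disappears as well.

**THEOREM 5:** A generator that is exact on the NWU class has $E(N)\ge E(X)-1$ on every DHR input. Consequently, for all $\mu>1$,
$$\mu-1\le T(\mathrm{NWU},\mu)\le\mu .$$

**PROOF:** Let $h$ be DHR. Fix $\eta>0$ and an integer $k\ge1$, and put $A=(k\eta,(k+1)\eta)$. For a continuous $\psi$ with values in $[0,1]$ that vanishes outside $A$, define
$$g=h+\psi\,(h(\eta)-h).$$
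Then $g\ge h$ everywhere, and $g\le h(\eta)$ on $A$.

We claim that $g$ is NWU. Let $u\ge v\ge0$, and let $j\le\min(\eta,v)$ be the length of $A\cap[u,u+v]$. On the rest of $[u,u+v]$ we have $g=h\le h(v)$. So
$$\int_u^{u+v}g\le jh(\eta)+(v-j)h(v)\le H(j)+\big(H(v)-H(j)\big)\le\int_0^vg ,$$
which proves the claim.

Divide $A$ into $m$ equal cells, mark each with probability $p$, and construct $\psi$ as in Theorem 1, with $w=m^{-2}$. As $m\to\infty$, $\int_A(g-h)$ tends in probability to $(1-p)\int_A(h(\eta)-h)$. Let $N_k$ be the number of evaluations in $A$ made by the run on $h$, and put $x=(k+1)\eta$. Comparing the runs on $h$ and $g$ as before gives
$$E\big(p^{N_k}\mid X>x\big)\le\exp\Big(-(1-p)\int_A(h(\eta)-h)\Big).$$
Apply Jensen's inequality to the left side and let $p\uparrow1$. This yields
$$E(N_k)\ge S(x)\int_A(h(\eta)-h).$$
Summing over $k$, we get
$$E(N)\ge\int_\eta^\infty S(t+\eta)\big(h(\eta)-h(t)\big)\,dt .$$
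As $\eta\downarrow0$, the right side increases to $\int_0^\infty S(t)(1-h(t))\,dt=E(X)-1$.

The Pareto hazard rate with $c=\mu/(\mu-1)$ has mean $\mu$, so $T(\mathrm{NWU},\mu)\ge\mu-1$. Ordinary thinning with rate 1 has $E(N)=E(X)$ [4, Theorem 1], which gives the upper bound. ∎
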